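# Lottery Tickets Under Sampling: The Exact Limit of Frequency Prediction in Small-Initialization Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the small-initialization dynamics of a two-layer network on the full addition table modulo $P$, the initial weights of a neuron determine the frequency it learns. We find how well this frequency can be predicted when each cell is kept with probability $\rho$ and each kept label is randomized with probability $\alpha$. We study the leading-order flow from Gaussian initialization, with $\rho,\alpha$ fixed and $P\to\infty$, in two cases: the joint-signature field of Wang et al. for all $\rho>0$ and $\alpha<1$, and the complete leading-order field of the quadratic activation for $\rho(1-\alpha)^2>2/3$.

With high probability the neuron still selects one phase-aligned frequency. However, unless the table is complete and clean, the probability that the full-table prediction is correct tends to an explicit constant below one. No function of the initialization does better. We also find the optimal accuracy when a random fraction of the table is revealed, and show that one gradient on the whole training set gives accuracy tending to one.

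## 1 Introduction

Networks trained on modular addition develop neurons that carry a single Fourier frequency. Wang et al. (2026) derive this from *probability signatures*, the conditional statistics of the training distribution. On the full table, their leading-order flow splits into one small system per frequency, and the first system to blow up wins (their Proposition 2). For sampled and corrupted data, they show that the error in the leading-order gradient has mean zero and variance $O(P^{-3})$ (their Theorem 2).

Together these statements suggest the stronger conclusion

$$\text{population signature}+\text{initial weights}\quad\Longrightarrow\quad\text{frequency learned from the sample}.$$

Does this hold for large $P$? If the blow-up rule fails, can another rule succeed? How much of the training set must a successful rule read?

We answer these questions for the two leading-order flows of Section 3, under the assumption stated there.

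- **The selected frequency.** The winner maximizes a full-table score plus a correction computed from one gradient at initialization (Theorem 1).
- **An exact lower bound on prediction error.** The blow-up rule succeeds with limiting probability $p(\nu)<1$, where $\nu$ is an explicit noise level. This is optimal among all rules based on the initialization. For the joint-signature field at the values $\rho=0.8$, $\alpha=0.1$ used by Wang et al., $p(\nu)\approx0.70$ (Theorem 2).
- **The value of the data.** Revealing a random fraction $q$ of the table raises the optimum to exactly $p(\nu\sqrt{1-q})$ (Theorem 2).

## 2 Related Work

**Frequency selection.** Fourier circuits were identified by Nanda et al. (2023) and Gromov (2023). Ding et al. (2024) observed that the initial spectrum helps predict which frequencies survive. He et al. (2026a,b) analyze this as a lottery-ticket mechanism. Kunin et al. (2025) and Yarotsky et al. (2026) study feature selection at vanishing initialization. These selection theorems for modular addition use the full table. Alignment can fail for ReLU even there (Memana, 2026).

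**Incomplete data.** Besides Wang et al. (2026), the closest work is He et al. (2026a), who describe training on a split as a perturbed lottery. Tian (2025) shows that local maxima of a related energy persist with order $P\log P$ samples, which does not identify the maximum that is reached. We know of no earlier rule for the frequency selected from a sample, or lower bound on the error in predicting it.

**Methods.** Selection by initial correlations also occurs in spiked tensor models (Ben Arous et al., 2024). Our limit object, a Poisson process with Gaussian displacements, underlies the distributions of Hüsler and Reiss (1989). The proofs use the light/heavy decomposition of Friedman, Kahn and Szemerédi (1989), the entropy method (Boucheron et al., 2013) and the cavity idea (Mézard et al., 1987). They also use a continuity argument familiar from local laws for random matrices (Erdős and Yau, 2017).

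## 3 Preliminaries

### 3.1 Settings

Let $P$ be an odd prime. Each cell $(x,y)\in\mathbb Z_P^2$ enters the training set $\mathcal D$ independently with probability $\rho$. Its label $z$ is $x+y$ with probability $1-\alpha$ and is uniform otherwise. Put

$$m=\rho(1-\alpha),\qquad \kappa^2=\frac{\rho-m^2}{m^2}=\frac1{\rho(1-\alpha)^2}-1.$$

**Model.** A neuron is $\theta=(u,v,w)\in(\mathbb R^P)^3$. We take $w\perp\mathbf 1$, since softmax ignores its mean. On input $(x,y)$ the neuron adds $\phi(u_x,v_y)\,w$ to the logits, where

$$\phi(a,b)=ab+\chi(a^2+b^2)/2,\qquad\chi\in\{0,1\}.$$

So $\chi=0$ is a product gate and $\chi=1$ is the quadratic activation. After rescaling weights and time, the leading-order cross-entropy gradient flow is

$$\dot\theta=\nabla H(\theta),\qquad H(\theta)=\frac{\sqrt2}{m\sqrt P}\sum_{(x,y,z)\in\mathcal D}\phi(u_x,v_y)\,w_z. \tag{1}$$

The initial point $\theta_0$ is standard Gaussian on $\{w\perp\mathbf 1\}$ and independent of $\mathcal D$.

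**Assumption.** The numbers $\rho\in(0,1]$ and $\alpha\in[0,1)$ are fixed, $\kappa>0$, and $P\to\infty$. If $\chi=1$, we also require $\rho(1-\alpha)^2>2/3$.

### 3.2 Probability signatures

For $\chi=0$, the field (1) is, up to a constant, the term $r_x\operatorname{diag}(V\Phi_x^{(a)}W)$ in Theorem 1 of Wang et al., with $\Phi^{(a)}$ the joint signature of the actual training set. For $\chi=1$ it also contains the marginal-signature terms, which that theorem removes by hypothesis. In both cases

$$H^\circ(\theta):=\mathbb E_{\mathcal D}H(\theta)=\sqrt{2/P}\,\sum_{x,y}u_xv_yw_{x+y}$$

is the full-table potential.

For $1\le r\le(P-1)/2$, let $\Pi_r$ project $u,v,w$ onto the frequencies $\pm r$. Let $\tau_r$ be the blow-up time of $\dot\theta=\nabla H^\circ(\theta)$ started from $\Pi_r\theta_0$. The full-table prediction is $R^\circ=\arg\min_r\tau_r$. Finally, let $\mathcal M_r$ be the set of unit phase-aligned neurons,

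$$(u_x,v_y,w_z)=\sqrt{\tfrac2{3P}}\Big(\cos\big(\tfrac{2\pi rx}P+a\big),\ \cos\big(\tfrac{2\pi ry}P+b\big),\ \cos\big(\tfrac{2\pi rz}P+a+b\big)\Big),\qquad a,b\in\mathbb R.$$

## 4 Theoretical Analysis

### 4.1 The frequency selected from a sample

Define the full-table score and its correction by

$$X_r=\frac3{2\tau_r^2},\qquad Y_r=\frac{\langle\Pi_r\theta_0,\ \nabla H(\theta_0)-\nabla H^\circ(\theta_0)\rangle}{\sqrt3\,\|\Pi_r\theta_0\|}.$$

**Theorem 1 (Selected frequency).** *Under the Assumption, let $R=\arg\max_r(X_r+Y_r)$. With probability tending to one, the flow (1) blows up at a finite time $t_*$, and*

$$\limsup_{t\uparrow t_*}\operatorname{dist}\big(\theta(t)/\|\theta(t)\|,\ \mathcal M_R\big)=O\big((\log P)^{3/2}/\sqrt P\big).$$

*Moreover, $3/(2t_*^2)-X_R-Y_R-c_P\to0$ in probability, for a bounded deterministic sequence $c_P$.*

*Proof.* See Appendix A.6.

The leading $X_r$ are close to $\log P$ and their corrections have order one, so sampling changes the blow-up time by a vanishing proportion. But the gaps between the leading $X_r$ also have order one, so sampling can change the winner.

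### 4.2 The limit of prediction

Let $g,g'$ be independent standard normal variables, and set

$$\nu^2=\tfrac29(3+4\chi)\kappa^2,\qquad p(\nu)=\mathbb E_g\left[\frac1{\mathbb E_{g'}\,e^{\nu(g'-g)_+}}\right].$$

The function $p$ decreases strictly from $1$ to $0$, and $p(\nu)=1-\nu/\sqrt\pi+O(\nu^2)$.

A *$q$-predictor* is any rule that outputs a frequency from $P,\rho,\alpha,\theta_0$ and the contents of a set of revealed cells. Each cell is revealed independently with probability $q$, showing whether it is in $\mathcal D$ and, if so, its label. There is no computational restriction.

**Theorem 2 (Optimal prediction).** *Under the Assumption:*

1. *$\mathbb P(R=R^\circ)\to p(\nu)$.*
2. *For each $q\in[0,1]$, the largest probability with which a $q$-predictor outputs $R$ tends to $p(\nu\sqrt{1-q})$. In particular, $R^\circ$ is asymptotically optimal for $q=0$.*
3. *Two independent training sets with the same $\theta_0$ select the same frequency with probability tending to $p(\sqrt2\,\nu)$.*

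*Proof.* See Appendix A.7.

For nearly complete data, the unavoidable error has order $\sqrt{(1-\rho)+2\alpha}$. The following approximate values come from quadrature of the formula for $p$.

| Field | $\rho$ | $\alpha$ | $p(\nu)$ |
|---|---|---|---|
| Joint signature | 0.8 | 0.1 | 0.70 |
| Joint signature | 0.3 | 0 | 0.45 |
| Quadratic | 0.99 | 0 | 0.93 |
| Quadratic | 0.8 | 0 | 0.69 |

## 5 Application to Network Training

**Weight decay.** As in Wang et al., adding $-\lambda\theta$ to (1) replaces the solution by $e^{-\lambda t}\theta((1-e^{-\lambda t})/\lambda)$. Blow-up occurs exactly when $\lambda t_*<1$, and then at the same frequency. Our conclusions about the frequency therefore hold whenever $\lambda\le(1-\delta)\sqrt{(2/3)\log P}$ with $\delta>0$ fixed.

**Exact gradient flow.** Train a network of $D$ neurons by cross-entropy gradient flow without decay, from independent Gaussian weights of scale $\epsilon$. Run it on $\mathcal D$ and on the full clean table, with the same initialization. A neuron's dominant frequency is $\arg\max_r\|\Pi_r\theta\|$.

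**Corollary 3.** *Under the Assumption, let $\epsilon\to0$, then $B\to\infty$, then $P\to\infty$.*

1. *Fix $D$, and stop each run when some neuron's norm has grown by a factor $B$. The probability that both runs stop on the same neuron, with the same dominant frequency, tends to $p(\nu)$.*
2. *Let $D=D(P)$ be arbitrary, and hold each neuron's norm fixed by projecting its gradient. At time $B/\epsilon$, the expected fraction of neurons whose dominant frequencies agree tends to $p(\nu)$.*

*Proof.* See Appendix A.7.

## 6 Conclusion and Discussion

In these flows, the population signature predicts that a neuron learns one aligned frequency. Together with the initialization, it predicts which frequency with probability $p(\nu)$ and no more. The missing information is contained in one empirical gradient.

**Limitations.** We analyze the stage before neurons interact. For GELU, nonuniform marginals create a linear term that (1) omits. For $\chi=1$, the condition on $\rho,\alpha$ makes single-token directions grow more slowly than Fourier directions, and we claim nothing without it. Cells are sampled independently, whereas Wang et al. fix the sample size. We ran no experiments, and convergence in $P$ may be slow.

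## A Proofs and Additional Details

We split the flow into nearly orthogonal modes (A.1, A.2) and bound the forces between them (A.3). We then identify the force on a leading mode (A.4), find the law of the scores (A.5), and follow the competition to blow-up (A.6).

Throughout,

$$L=\sqrt{\log P},\qquad\mu=L^3/\sqrt P,\qquad\varepsilon=L^{-1/4},\qquad t_0=\sqrt{3/2}\,/L.$$

Implicit constants depend on $\rho,\alpha$. We treat $\mathbb C^3$ as a real inner product space.

### A.1 Modes and estimates for the training set

Let $E_{xyz}$ be $\mathbf 1\{(x,y,z)\in\mathcal D\}$ minus its mean. A *slice* consists of the examples with one given coordinate. A *fiber count*, such as $n_{xz}$, is the number of examples with two given coordinates. Every fiber count has mean $\rho$.

Let $\beta_x$ be the projection of $(n_{xz})_z/(\kappa m\sqrt P)$ onto $\mathbf 1^\perp$, and define $\beta_y$ in the same way for columns. Using the unitary Fourier transform, define the modes:

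| Mode $j$ | $\zeta_j=A_j\theta\in\mathbb C^3$ | Rate $c_j$ |
|---|---|---|
| Fourier $r$ | $\sqrt2\,(\hat u_r,\hat v_r,\overline{\hat w_r})$ | $1$ |
| Token $x$ (likewise $y$) | $(u_x/\sqrt2,\ u_x/\sqrt2,\ \langle\beta_x,w\rangle)$ | $\sqrt2\chi\kappa$ |
| Output $z$ | $(w_z,0,0)$ | $0$ |

By the Assumption, the token rate is a constant below $1$. With $h(a,b,c)=\operatorname{Re}(abc)$,

$$H=\sum_jc_jh(A_j\theta)+N(\theta),\qquad N=\frac{\sqrt2}{m\sqrt P}\sum E_{xyz}u_xv_yw_z.$$

Regard each $A_j$ as a map onto its range, which $\nabla h$ preserves. Write $\mathcal A=(A_j)_j$, $Q_{jk}=A_jA_k^*-\delta_{jk}I$ and $\mathcal N=\nabla^3N$. Put $\Lambda_j=1$ for Fourier modes and $\Lambda_j=L^{1/2}$ for the others.

**Lemma 4.** *With probability $1-O(P^{-30})$:*

- *(a) All fiber counts are $O(L^2)$, and in each slice their fourth powers sum to $O(P)$.*
- *(b) $|\mathcal N(a,b,c)|\lesssim\min\{\|a\|_\infty\|b\|,\ \|a\|_4\|b\|_4\}\,\|c\|$.*
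- *(c) $\|\mathcal N(A_j^*a,b,\cdot)\|\lesssim|a|\min\{\mu\|b\|,\ P^{-1/4}\|b\|_4\}$.*
- *(d) $\|\mathcal A\|\lesssim1$, $\ \|Q_{jk}\|\lesssim\mu$, and $\sum_k\|Q_{jk}\|^4\lesssim\Lambda_j^4/P$.*

*Proof.* (a) A fiber count is a sum of independent indicators, so $\mathbb Ee^n\le e^{e-1}$. This bounds the maximum. Truncate the counts at $CL^2$. Each sum of fourth powers then has mean $O(P)$ and depends on $P$ independent cells, rows or columns, with polylogarithmic differences. Apply McDiarmid's inequality. The same argument for first and second powers, with $\operatorname{Var}n_{xz}=\rho-m^2+O(1/P)$, gives $\|\beta_x\|^2=1+O(\mu)$.

(b) We show that $|E(a,b,c)|\lesssim\sqrt P$ when $\|a\|_\infty,\|b\|,\|c\|\le1$, for each assignment of the three vectors to the indices. It suffices to take $a\in\{\pm1\}^P$ and $b,c$ in $1/4$-nets, which gives $e^{O(P)}$ choices.

Call $(k,l)$ light if $|b_kc_l|\le P^{-1/2}$. The light terms form a sum over independent cells, with increments $O(P^{-1/2})$ and total variance at most $1$. Bernstein's inequality bounds this sum by $C\sqrt P$ for all choices at once.

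The heavy terms contribute at most $\sum_{\rm heavy}(1+n_{kl})|b_kc_l|$, and $\sum_{\rm heavy}|b_kc_l|\le\sqrt P$. By Chernoff's inequality and a union bound, every $s\times s'$ rectangle has total count

$$O\big(ss'+s\log(eP/s)+s'\log(eP/s')\big).$$

Sort $|b|$ in decreasing order, and let $2^{-i/2}\tilde b_i$ be its entry of rank $2^i$. Then $\tilde b_i\le1$ and $\sum\tilde b_i^2\lesssim1$. Do the same for $c$. Dyadic rank blocks $i,i'$ contain a heavy pair only if $2^{i+i'}<P$. Up to a constant, the heavy sum is therefore at most

$$\sum_{2^{i+i'}<P}\tilde b_i\tilde c_{i'}2^{(i+i')/2}+\sum_{2^i,2^{i'}\le P}2^{(i-i')/2}\log(eP/2^i)\lesssim\sqrt P.$$

The $\ell_4$ bound follows by multilinear Riesz–Thorin interpolation between $(\infty,2,2)$ and $(2,\infty,2)$.

(c) For unit $a$, the vector $A_j^*a$ is a bounded multiple of a coordinate vector, plus a vector with sup norm $O(\mu)$ and $\ell_4$ norm $O(P^{-1/4})$. The bounds on $E$ just proved handle the second piece. For the first, let $S$ be the 0/1 matrix of a slice, with row sums $n_k$ and column sums $n'_l$. By (a), $\|S\|\lesssim L^2$ and

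$$\|Sb\|^2\le\sum_{(k,l)\in S}n_kb_l^2\le\|b\|_4^2\Big(\sum_{(k,l)\in S}n_k^2n_l'\Big)^{1/2}\le\|b\|_4^2\Big(\sum n_k^4+\sum n_l'^4\Big)^{1/2}\lesssim\sqrt P\|b\|_4^2.$$

Also $\|\mathbb ES\|\le1$. Divide by $m\sqrt P$.

(d) Taking $a=\mathbf 1$ in the proof of (b) bounds the matrices $(\beta_x)$ and $(\beta_y)$, and hence $\mathcal A$. Bernstein's inequality over the cells of row $x$ shows that $\beta_x$ has inner product $O(L/\sqrt P)$ with each Fourier vector and each other $\beta$. For a row and a column, first remove their shared cell, at cost $O(L^2/P)$. Since $\sum_k\|Q_{jk}\|^2\lesssim1$, the fourth powers of these overlaps sum to $O(L^2/P)$.

Token–output overlaps are $O((1+n_{xz})/\sqrt P)$ and are covered by (a). The remaining off-diagonal overlaps are $O(P^{-1/2})$. For fixed $r$, the variables $\hat\beta_x(r)$ are independent over $x$ and have fourth moments $O(P^{-2})$, and likewise over $y$. Hoeffding's inequality after truncation gives the sharper bound for Fourier modes. ∎

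Put $\mathcal T=\nabla^3(H-H^\circ)$, and let $[a]$ be the $\ell_4$ norm of $(A_ja)$ over non-Fourier modes. For a unit vector $e$ in a Fourier mode, Lemma 4 gives

$$\|\mathcal T(a,b,\cdot)\|\lesssim[a][b],\qquad[e]\lesssim P^{-1/4},\qquad\|\mathcal T(e,\cdot,\cdot)\|\lesssim\mu. \tag{2}$$

Summing (c) over coordinate vectors, and using $\|\mathcal A\|\lesssim1$, gives

$$\|\mathcal N(a,\cdot,\cdot)\|_F+\|\nabla^3H(a,\cdot,\cdot)\|_F\lesssim L^3\|a\|. \tag{3}$$

### A.2 Dynamics of one mode

Let $\mathcal K\subset\mathbb C^3$ be the cone of triples with equal moduli and nonnegative product. Put $s=|\zeta|/\sqrt3$ and $d=\operatorname{dist}(\zeta,\mathcal K)$. Let $\tau(\zeta)$ be the blow-up time of $\dot\zeta=\nabla h(\zeta)$, so that $\tau_r=\tau(\zeta_r(0))$.

**Lemma 5.**

- *(a) $|\nabla h|\le\sqrt3s^2$, $\ \|\nabla^2h\|\le2s$, and $1-h/s^3\asymp(d/s)^2$.*
- *(b) If $\dot\zeta=\nabla h+F$, then $\dot s=h/s+O(|F|)$ and $\dot d\le|F|$ almost everywhere.*
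- *(c) $\tau s\ge1+c(d/s)^3$ for a constant $c>0$. The function $\tau$ is homogeneous of degree $-1$ and is $C^1$ on a conic neighborhood of $\mathcal K\setminus\{0\}$. On $\mathcal K\setminus\{0\}$, $\tau=1/s$ and $\nabla\tau=-\zeta/(3s^3)$.*

*Proof.* The first two bounds follow from Cauchy–Schwarz and $ab+bc+ca\le(a+b+c)^2/3$.

Rotate by phases with product $1$ so that a nearest point of $\mathcal K$ is $\ell(1,1,1)$. Stationarity gives $\zeta_k=\ell+x_k+iy$ with $\sum x_k=0$. Hence

$$s^2=\ell^2+d^2/3,\qquad d^2=|x|^2+3y^2,\qquad h=\ell^3-\ell(|x|^2/2+3y^2)+x_1x_2x_3.$$

This proves the last claim of (a) near $\mathcal K$. Elsewhere it follows from AM–GM and compactness.

Comparison with $\ell(1,-1,-1)$ and its permutations gives $x_k\le2\ell$. If $x_1x_2x_3>0$, exactly one factor, say $x_1$, is positive. Then $3x_1x_2x_3\le\frac34x_1^3\le\ell|x|^2$. Therefore

$$\langle\zeta-\ell(1,1,1),\nabla h\rangle=-\ell|x|^2-6\ell y^2+3x_1x_2x_3\le0,$$

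which gives $\dot d\le|F|$. Euler's identity gives the formula for $\dot s$.

For $F=0$ we have $(1/s)^\cdot=-h/s^3\ge-1$. The distance $d$ stays above half its initial value for a time of order $d/s^2$, so (a) gives the lower bound on $\tau s$.

In the time $\sigma=\int|\zeta|\,dt$, the direction $\omega=\zeta/|\zeta|$ follows the spherical gradient flow of $h$, and

$$\tau=|\zeta(0)|^{-1}\int_0^\infty\exp\Big(-3\int_0^\sigma h(\omega)\Big)\,d\sigma.$$

A small superlevel set around the maximizers of $h$ is invariant. On it, the spherical Hessian is at most an arbitrarily small $\delta$, so the derivative of the flow grows at most like $e^{\delta\sigma}$. We may thus differentiate under the integral. Finally, $\tau-1/s$ attains its minimum $0$ on $\mathcal K$, which identifies $\nabla\tau$ there. ∎

### A.3 Estimation of the forces

Fix a *clock* $T\in(t_0+P^{-1}\mathbb Z)\cap[0.99t_0,1.01t_0]$ and put $M_1=L^{3.1}$. For $0\le t\le T+2/M_1$, define

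$$M(t)=1/\max(T-t,\,1/M_1),\qquad K=M(t)/M(0)\asymp M/L,\qquad f_j=c_js_j/M.$$

Choose a smooth radial 1-Lipschitz map $\psi$ of $\mathbb C^3$ with bounded second derivative, equal to the identity on $\{s\le1.002\}$ and with values in $\{s\le1.003\}$. Set $g_j(\zeta)=c_j^{-1}\nabla h(M\psi(c_j\zeta/M))$, and $g_j=0$ if $c_j=0$. The *clipped flow* is

$$\dot\theta=G(\theta):=\sum_jA_j^*g_j(\zeta_j)+\nabla N(\theta).$$

It agrees with (1) as long as all $f_j\le1.002$. Its modes satisfy

$$\dot\zeta_j=g_j(\zeta_j)+F_j,\qquad F_j=\sum_kQ_{jk}g_k(\zeta_k)+A_j\nabla N.$$

Let $J=\{j:c_js_j(0)>0.98/t_0\}$. Let $\mathcal S$ be the event that Lemma 4 holds and

$$\max_j|\zeta_j(0)|\lesssim L,\qquad\|\zeta(0)\|_8\lesssim P^{1/8},\qquad|\mathcal T(e,e',\theta_0)|\lesssim L/\sqrt P,\qquad|J|\le P^{0.1},$$

where $e,e'$ range over unit vectors in a common Fourier mode. Then $\mathbb P(\mathcal S^c)\lesssim P^{-30}$. The first three bounds follow from Gaussian concentration and (2). For the last, fix a large constant $k$. Any $k$ distinct modes have joint covariance $I+O(\mu)$, so they all lie in $J$ with probability $O(P^{-0.96k})$. Apply Markov's inequality to $\binom{|J|}k$.

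Call the clipped flow *regular up to $t$* if $\mathcal S$ holds and all $|F_j|\le5\varepsilon M^2$ up to time $t$. For a regular flow, before $M$ reaches $M_1$,

$$\frac{df_j}{d\log K}\le f_j^2-f_j+C\varepsilon. \tag{4}$$

For an unclipped mode, the term $f_j^2$ may be multiplied by $h(\zeta_j)/s_j^3$.

**Lemma 6.** *Put $a(t)=M(K^{-0.01}+\varepsilon)$, so that $\int a\,dt\lesssim1$. A regular flow satisfies*

$$|\zeta_j|\lesssim M,\qquad\|\zeta\|_4\lesssim P^{1/4},\qquad\|G\|+\|F\|_2\lesssim\sqrt P,$$

$$\|\partial_\theta G\|\le2.01M+Ca,\qquad\|\partial_\theta F_j\|\lesssim\Lambda_j.$$

*The derivative bounds also hold on the segment between two regular flows with the same data and clock. For $K$ bounded by a constant,*

$$\|\zeta(t)-\zeta(0)\|_4=o(P^{1/4}),\qquad\|G-\nabla H(\theta_0)\|+\|F(t)-F(0)\|_2=o(\sqrt P). \tag{5}$$

*Proof.* Integrating $|\dot\zeta_j|\lesssim M^2$ gives the first bound. If $j\notin J$ and $c_j>0$, then $f_j(0)\le0.99$, and (4) gives $|\zeta_j|\lesssim a$. The last interval, of length $3/M_1$, changes this only by a constant factor. If $c_j=0$, then $|\zeta_j|\lesssim L+\varepsilon M\lesssim a$. In particular, only modes in $J$ can be clipped.

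Lemma 4 gives $\|G\|+\|F\|_2\lesssim\|\zeta\|_4^2$. Hence

$$\|F\|_4\le(\|F\|_2\|F\|_\infty)^{1/2}\lesssim\sqrt\varepsilon M\|\zeta\|_4.$$

Apply Grönwall's inequality to the $\ell_4$ norm outside $J$, using $\int(a+\sqrt\varepsilon M)\,dt\lesssim1$. The modes in $J$ contribute only $O(|J|^{1/4}M)$. This bounds $\|\zeta\|_4$.

In $\partial_\theta G$, the modes in $J$ contribute at most $2.006M(1+C\mu|J|)$, and the others contribute $O(a)$. Split $\theta$ into the coordinates belonging to token modes in $J$ and the rest. Lemma 4(b,c) then gives $\|\mathcal N(\theta,\cdot,\cdot)\|\lesssim|J|M\mu+a$. Similarly,

$$\|\partial_\theta F_j\|\lesssim\Big(\sum_k\|Q_{jk}\|^2|\zeta_k|^2\Big)^{1/2}+P^{-1/4}\|\theta\|_4\lesssim\Lambda_j.$$

On a segment, use convexity of norms and the union of the two sets $J$.

For bounded $K$ we have $|g_j|\lesssim|\zeta_j(0)|^2+L|\zeta_j-\zeta_j(0)|$. So Grönwall gives

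$$\|\zeta(t)-\zeta(0)\|_4\lesssim L^{-1}\|\zeta(0)\|_8^2+\int\|F\|_4\,dt=o(P^{1/4}).$$

The unclipped $G$ and $F$ come from bilinear maps bounded from $\ell_4\times\ell_4$ to $\ell_2$, and clipping changes them by $O(|J|^{1/2}M^2)$. This proves (5). ∎

**Proposition 7.** *Let $\mathcal G$ be the event that $\mathcal S$ holds and $|F_j|\le2\varepsilon M^2$ for all modes, times and clocks. Then $\mathbb P(\mathcal G^c)\lesssim P^{-10}$. For each fixed $\lambda>0$, uniformly over Fourier modes, times and clocks,*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\exp(\lambda|F_r(t)|/K^{2.01})\big]\le C_\lambda.$$

*Proof.* Write each coordinate of $\theta_0$, before centering $w$, as a sum of $P$ independent $N(0,1/P)$ pieces. Together with the cells, these are $4P^2$ independent variables. Take an independent copy of all of them. A superscript $i$ means that variable $i$ is replaced by its copy.

Outside an event of probability $O(P^{-30})$, the copied data satisfy Lemma 4(a), all pieces are $O(L/\sqrt P)$, and their squares sum to $O(1)$ for each coordinate. We assume this in Step 1.

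**Step 1: sensitivity.** We claim that a regular flow satisfies

$$\sum_i|F_j^i-F_j|^2\lesssim\Lambda_j^2K^{4.02},\qquad\max_i|F_j^i-F_j|\le P^{-1/2+o(1)}. \tag{6}$$

Put $\xi_i=\theta^i-\theta$ and $\Delta_i=G^i(\theta^i)-G(\theta^i)$. Then

$$\dot\xi_i=\partial_\theta G\,\xi_i+\mathrm{rem}_i+\Delta_i,\qquad\|\mathrm{rem}_i\|\lesssim\|\xi_i\|^2.$$

Let $\gamma_j=1+|\zeta_j|$. Adding or removing an example $(x,y,z)$ changes one term of $N$. It also changes $\beta_x$ and $\beta_y$ by $O(P^{-1/2})$ times the centered $z$-th coordinate vector. While $\|\xi_i\|\le P^{-1/4}$, its contribution to $\langle b,\Delta_i\rangle$ is therefore at most a constant times

$$P^{-1/2}\Big[|b^w_z|(\gamma_x+\gamma_y)^2+(|b^u_x|\gamma_y+|b^v_y|\gamma_x)\gamma_z+(|A_xb|\gamma_x+|A_yb|\gamma_y)\gamma_z\Big].$$

Thus $\|\Delta_i\|\lesssim M^2/\sqrt P$, and Grönwall gives $\|\xi_i\|\le P^{-1/2+o(1)}$ throughout.

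Let $k$ be a free coordinate of a slice. Hölder's inequality and Lemmas 4(a) and 6 give

$$P^{-1}\sum_{\rm slice}\gamma_k^2\lesssim1,\qquad P^{-1}\sum_{\rm slice}\gamma_k^4\lesssim\Big(P^{-1}\sum_k\gamma_k^{16/3}\Big)^{3/4}\lesssim M.$$

Over all examples, $\sum\gamma_k^4\lesssim P^2$. Summing over both data sets, we obtain

$$\sum_i\langle b,\Delta_i\rangle^2\lesssim\min\{M\|b\|^2,\ P\|b\|_\infty^2\}+\sum_{k\ \rm token}|A_kb|^2\gamma_k^2. \tag{7}$$

In particular, the matrix with columns $\Delta_i$ has operator norm $O(M)$.

Let $\Xi$ have columns $\xi_i$. We have

$$|\langle b,\mathrm{rem}_i\rangle|\lesssim\sum_j|A_jb||A_j\xi_i|^2+|\mathcal N(b,\xi_i,\xi_i)|.$$

By Cauchy–Schwarz and (3), each of these two terms is $O(\|\xi_i\|\|B\xi_i\|)$ for a matrix $B$ that does not depend on $i$ and has $\|B\|_F\lesssim L^3\|b\|$. The matrix of remainders therefore has norm at most $P^{-1/2+o(1)}\|\Xi\|$. Since $\|\Xi(0)\|\lesssim1$, Grönwall gives $\|\Xi\|\lesssim K^{2.01}$.

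It follows that $F_j(\theta^i)-F_j(\theta)=\partial_\theta F_j\,\xi_i+O(\mu\|\xi_i\|^2)$ obeys both bounds in (6). The remaining difference $F^i_j(\theta^i)-F_j(\theta^i)$, paired with a unit vector $e$ in the range of $A_j$, equals

$$\langle A_j^*e,\Delta_i\rangle-\langle e,\ g_j(A_j^i\theta^i)-g_j(A_j\theta^i)\rangle+\langle e,(A_j^i-A_j)G^i(\theta^i)\rangle.$$

The last two terms occur only for a token whose row or column contains cell $i$. The first two together obey (7) with $b=A_j^*e$, where the subtraction replaces $A_jb$ by $Q_{jj}e$. By Lemma 4(d), their squares sum to $O(\Lambda_j^2K)$. This proves the first bound in (6) for Fourier and output modes.

The third term is $O(P^{-1/2}(1+|F_z|))$ for each of the old and new labels $z$, because the $w_z$ coordinate of $G^i(\theta^i)$ is $F_z^i=F_z+o(1)$. By Hölder, its squares sum to at most

$$C\Big(P^{-1}\sum_z(1+|F_z|)^{8/3}\Big)^{3/4}\lesssim M.$$

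Each individual term above is at most $P^{-1/2+o(1)}$. This proves (6).

**Step 2: concentration.** For a bounded function $Z$ of independent variables and $\lambda>0$, the symmetrized modified logarithmic Sobolev inequality (Boucheron et al., 2013, Chapter 6) states that

$$\operatorname{Ent}(e^{\lambda Z})\le\lambda^2\,\mathbb E[Ve^{\lambda Z}],\qquad V=\sum_i(Z-Z^i)_+^2.$$

Suppose $0\le Z\le B$, and $V\le v$ outside an event of probability $\delta$. Herbst's integration then gives

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2\big(v+4P^2B^2e^{\lambda B}\delta\big). \tag{8}$$

We also use symmetry. The maps $(x,y,z)\mapsto(kx+l,\,ky+l',\,kz+l+l')$ with $k\ne0$ preserve the law of the clipped flow. They act transitively on rows, on columns, on labels and on frequencies.

**Step 3: continuity.** Extend time to $[-1,0]$ by $\theta(t)=(1+t)\theta_0$ and $M=M(0)$. The preceding estimates remain valid, and all forces vanish at $t=-1$. Put $\bar F_j=|F_j|/(\varepsilon M^2)$. While the flow is regular, $\bar F_j$ is $P$-Lipschitz in time. For $t$ in a grid of spacing $P^{-2}$, define

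$$\Psi_t=L^{-3}\log\sum_k\sum_{t'\le t}e^{L^3\bar F_k(t')},\qquad Z=\min\{\bar F_j(t),\ 1,\ (4-\Psi_t)_+\},$$

where $t'$ runs over the grid. Set $Z=0$ if the flow does not exist up to $t$. The quantity $\Psi_t$ exceeds the largest $\bar F_k(t')$ by $o(1)$.

On $\mathcal S$, the inequality $Z>0$ implies regularity up to $t$. By (6), the squared increments of each $\bar F_k(t')$ then sum to $O(L^{-2.4})$. Each increment is $o(L^{-3})$, so resampling one variable changes the softmax weights in $\Psi_t$ by a factor $1+o(1)$. Jensen's inequality gives the same bound for $\Psi_t$. Hence $V\lesssim L^{-2.4}$ outside probability $O(P^{-30})$.

Symmetry and $\|F\|_2\lesssim\sqrt P$ give $\mathbb EZ=o(1)$. Taking $\lambda=20L^2$ in (8) yields $\mathbb P(Z=1)\le P^{-20+o(1)}$. If $\max_j\bar F_j$ ever reaches $2$, then some $Z$ equals $1$ at the preceding grid time. A union bound over $O(P^4)$ choices of mode, time and clock proves the first claim.

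**Step 4: exponential moments.** Take $Z=\min\{|F_r(t)|/K^{2.01},CL^{7/4}\}$, again with $Z=0$ if the flow does not exist. The truncation is inactive on $\mathcal G$. Now $V\lesssim1$ outside probability $O(P^{-10})$, and $\mathbb EZ\lesssim1$ by symmetry. Apply (8) with $\lambda$ fixed. ∎

### A.4 The force on a leading mode

The winner has an unusually large initial value, so we must separate this value from the force it receives. Take $T=t_0$. Let $\theta^{(r)}$ be the clipped flow obtained by replacing $\Pi_r\theta_0$ with an independent copy. Write $F^{(r)}$ for its force on mode $r$, and $\mathcal G^{(r)}$ for its good event. This flow has the same law as $\theta$ and is independent of $\zeta_r(0)$.

**Lemma 8.** *On $\mathcal G\cap\mathcal G^{(r)}$ we have $|F_r-F^{(r)}|\lesssim K^{2.01}$. On the same event, for each fixed $K_0$,*

$$L\int_{K\le K_0}\Big|F_r(t)-F_r(0)-\Gamma_r\int_0^t\zeta_r-t\,\Gamma_r'\zeta_r(t)\Big|\,dt\le\delta_r.$$

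*Here $\delta_r$ is independent of $\zeta_r(0)$ and tends to zero in probability, uniformly in $r$. The matrices $\Gamma_r,\Gamma_r'$ are deterministic and bounded. For $\omega\in\mathcal K$ with $|\omega|=\sqrt3$, the numbers $\langle\omega,\Gamma_r\omega\rangle$ and $\langle\omega,\Gamma'_r\omega\rangle$ depend on neither $r$ nor $\omega$, up to $o(1)$.*

*Proof.* Let $\vartheta=\theta^{(r)}(0)$ and $\bar\theta=(\theta+\theta^{(r)})/2$. Split $\theta-\theta^{(r)}=\xi_\parallel+\xi_\perp$ along the range of $\Pi_r$ and its orthogonal complement. Then $\|\xi_\parallel\|\lesssim M$ and $\xi_\perp(0)=0$. Below, $e,e'$ are unit vectors in mode $r$.

The Fourier part of $G$ is block diagonal, and clipped tokens cause errors $O(|J|\mu M^2)=o(1)$. Hence

$$\dot\xi_\perp=(I-\Pi_r)\big[\overline{\partial G}\,\xi_\perp+\mathcal T(\xi_\parallel,\bar\theta,\cdot)\big]+o(1),$$

$$\langle A_re,F_r-F^{(r)}\rangle=\mathcal T(e,\bar\theta,\xi_\parallel+\xi_\perp)+o(1),$$

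where $\overline{\partial G}$ is the Jacobian averaged over the segment. By (2), $\|\mathcal T(e,\bar\theta,\cdot)\|\lesssim1$, so Grönwall gives $\|\xi_\perp\|\lesssim K^{2.01}$. Also $\|\mathcal T(e,e',\cdot)\|\lesssim P^{-1/2}$ and $\|\bar\theta-\vartheta\|\lesssim\sqrt P/L$. With the definition of $\mathcal S$, these give $|\mathcal T(e,e',\bar\theta)|\lesssim1/L$. The first claim follows.

Now let $K\le K_0$ and $V_e=\mathcal T(e,\vartheta,\cdot)$. By (2) and (5),

$$\mathcal T(e,\bar\theta,\cdot)=V_e+o(1),\qquad\mathcal T(e,e',\bar\theta)=t\,\mathcal T(e,e',\nabla H(\vartheta))+o(1/L).$$

Moreover $\Pi_rV_e=o(1)$. Given the data, $A_jV_e$ is Gaussian with standard deviation $O(\|Q_{jr}\|+\sqrt{L/P})$, by Lemma 4(b,d). Thus

$$\|\overline{\partial G}\,V_e\|\lesssim P^{1/4}\|\mathcal AV_e\|_4=O_{\mathbb P}(L^{1/2}).$$

Since $t\lesssim1/L$, Grönwall gives $\xi_\perp(t)=\mathcal T(\int_0^t\xi_\parallel,\vartheta,\cdot)+o_{\mathbb P}(1)$. The resampled mode starts at $O_{\mathbb P}(1)$ and stays $o_{\mathbb P}(L)$, so $A_r\xi_\parallel=\zeta_r+o_{\mathbb P}(L)$. This gives the stated reaction terms, with $\Gamma_r,\Gamma_r'$ replaced by the random bilinear forms

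$$\langle V_e,V_{e'}\rangle\qquad\text{and}\qquad\mathcal T(e,e',\nabla H(\vartheta)).$$

By (5) and symmetry, $\mathbb E\,\mathbf 1_{\mathcal G^{(r)}}|F^{(r)}(t)-F^{(r)}(0)|^2=o(1)$. Also $F^{(r)}(0)=F_r(0)+o(1)$. All the random error bounds depend only on $(\mathcal D,\vartheta)$.

It remains to replace the two forms by their expectations. Given the data, they are Gaussian quadratic forms with Frobenius norms $O(\sqrt P\mu^2)$ and $O(L^3/\sqrt P)$, by (2) and (3). So they concentrate around their conditional means.

Let $E_i$ be the projection of $E_{xy\cdot}$ onto $\mathbf 1^\perp$ for the cell $i=(x,y)$. Then $\mathcal T=\sum_i\mathcal T_i$, where $\mathcal T_i$ is the third derivative of $\frac{\sqrt2}{m\sqrt P}\phi(u_x,v_y)\langle E_i,w\rangle$. These terms are independent and centered. The two conditional means are

$$\sum_{i,i'}\langle\mathcal T_i(e,\cdot,\cdot),\mathcal T_{i'}(e',\cdot,\cdot)\rangle_F\qquad\text{and}\qquad\frac{\sqrt2\chi}{m\sqrt P}\sum_{i,i'}\mathcal T_i\big(e,e',(0,0,E_{i'})\big).$$

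Terms of the first sum are $O(P^{-2})$ and vanish unless the cells share a row or column. Terms of the second are $O(P^{-2}|\langle E_i,E_{i'}\rangle|)$, and $\mathbb E\langle E_i,E_{i'}\rangle^2\lesssim1/P$ unless the clean labels agree. Both sums therefore have mean $O(1)$ and variance $O(1/P)$. Take their means as $\Gamma_r,\Gamma_r'$.

Finally, the symmetries permute the frequencies transitively. They also rotate $\omega$ through an $O(1/P)$-dense subset of its torus. This proves the last claim. ∎

### A.5 The limit of the scores

**Lemma 9.** *There is a deterministic $b=L^2+O(\log L)$ such that the points $X_r-b$ converge to a Poisson process of intensity $e^{-x}dx$, and*

$$\mathbb E\,\#\{r:X_r\ge b-k\}\lesssim e^{3k}\qquad(k\ge0).$$

*For any fixed number of leading $X_r$, the conditional law of their $Y_r$ given $\theta_0$ converges, in probability, to that of independent $N(0,\nu^2)$ variables.*

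*Proof.* The $X_r$ are i.i.d. Each is the product of $|\zeta_r(0)|^2/2\sim\mathrm{Gamma}(3)$ and an independent factor $\Omega=(\tau s)^{-2}\in[0,1]$, whose essential supremum is $1$. Conditioned on $X_r>x$, this factor tends to $1$ as $x\to\infty$. The Gamma tail is $e^{-x}(1+x+x^2/2)$, so

$$\mathbb P(X_r>x+y)/\mathbb P(X_r>x)\to e^{-y}.$$

Choose $b$ with $\frac{P-1}2\mathbb P(X_r>b)=1$. The Poisson limit follows. By Lemma 5(c), $\mathbb P(\Omega\ge1-L^{-2})\ge L^{-C}$, so $b=L^2+O(\log L)$. The counting bound follows by iterating the tail ratio for $k\le b/2$, and is trivial for larger $k$.

Let $e=\Pi_r\theta_0/\|\Pi_r\theta_0\|$. For a leading frequency, Lemma 5(c) shows that each of its three blocks has squared norm $1/3+o(1)$. We have

$$Y_r=\frac{\sqrt{2/3}}{m\sqrt P}\sum E_{xyz}a^r_{xyz},\qquad a^r_{xyz}=(e^u_x\,\partial_1\phi+e^v_y\,\partial_2\phi)\,w_z+e^w_z\,\phi,$$

with $\phi$ evaluated at the initial $(u_x,v_y)$. Since $\sum_za^r_{xyz}=0$,

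$$\operatorname{Cov}(Y_r,Y_{r'}\mid\theta_0)=\frac{2P}{3m^2}\Big[m(1-m)\operatorname*{avg}_{z=x+y}a^ra^{r'}+\rho\alpha\operatorname*{avg}_{x,y,z}a^ra^{r'}\Big].$$

With high probability, for $l\le4$, every Fourier average of $u^l-\mathbb Eu^l$ is $o(1)$, by eighth moments and a union bound. The same holds for $v$ and $w$. Either average of a product $f_1(x)f_2(y)f_3(z)$ is bounded by the largest Fourier average of one factor times the root mean squares of the other two. We may therefore replace the powers of $u,v,w$ by their Gaussian moments.

Only products of two sinusoids remain. By orthogonality, $P$ times either average tends to

$$\tfrac13\delta_{rr'}\,\mathbb E\big[(\partial_1\phi)^2+(\partial_2\phi)^2+\phi^2\big]=\tfrac13(3+4\chi)\,\delta_{rr'}.$$

Since $m(1-m)+\rho\alpha=m^2\kappa^2$, the covariance tends to $\nu^2\delta_{rr'}$. The cells contribute independent terms of size $O(L^2/P)$, so Lindeberg's theorem applies. ∎

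### A.6 Proof of the selection theorem

With probability $1-o(1)$, the events $\mathcal G$ and all $\mathcal G^{(r)}$ hold, and $\max_j|\zeta_j(0)|^2\le2L^2+O(\log L)$. We work on this event. Start with the clock $T=t_0$, and put $t_1=t_0-L^{-2.9}$.

**Step 1: low scores cannot catch up.** Define

$$U_r=1+\mathbf 1_{\mathcal G^{(r)}}\Big(|F^{(r)}(0)|+\int_0^{t_1}LK^{-2}|F^{(r)}|\,dt\Big).$$

This is independent of $\zeta_r(0)$. Since $\int LK^{0.01}dt\lesssim1$, Proposition 7 and Jensen's inequality bound all its exponential moments. By Lemma 8,

$$|Y_r|+L^3\int_0^{t_1}|F_r|M^{-2}dt\lesssim U_r. \tag{9}$$

Fix any constant $C$, and sum the counting bound of Lemma 9 over unit intervals. Outside an event of probability $O(e^{-k})$,

$$X_r+CU_r\le b-k/2\quad\text{whenever }X_r<b-k. \tag{10}$$

Call $r$ *leading* if $X_r\ge b-k$. For fixed $k$, there are $O_{\mathbb P}(1)$ leading modes. By independence, they have $U_r=O_{\mathbb P}(1)$ and $\delta_r=o_{\mathbb P}(1)$.

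**Step 2: the flow up to $t_1$.** Call a Fourier mode a *candidate* if $f_r(0)\ge1-L^{-0.2}$ and $d_r(0)\le L^{0.99}$. Leading modes are candidates, by Lemma 5(c).

By (4), once $f_j\le1-L^{-0.2}$, the ratio $f_j/(1-f_j)$ decays at least as fast as $M^{-1/2}$ until $f_j=O(\varepsilon)$. We say that such a mode *decays*. Tokens and Fourier modes with $f_r(0)<1-L^{-0.2}$ decay from the start. Any other non-candidate has $d_r(0)>L^{0.99}$. It therefore has $1-h/s^3\gtrsim L^{-0.02}$ while $\log K\le cL^{-0.01}$. By the refined form of (4), $f_r$ falls below $1-c'L^{-0.03}$, and this mode decays too.

Call a candidate *active* until $f_r$ leaves $(1/2,1.001)$. While it is active, Lemma 5(b) gives $d_r\le L^{0.99}+C\varepsilon M=o(M)$. Its predicted blow-up time $\Theta_r=t+\tau(\zeta_r)$ then satisfies

$$\dot\Theta_r=\langle\nabla\tau(\zeta_r),F_r\rangle=O(|F_r|/M^2),\qquad s_r=\frac{1+o(1)}{\Theta_r-t}. \tag{11}$$

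Put $S_r=3/(2\Theta_r^2)$. By (9), $|S_r-X_r|\lesssim U_r$.

By Step 1, all active modes have $S_r\le b+O_{\mathbb P}(1)$. So $\Theta_r\ge t_0-o(L^{-2.9})$ and $f_r\le1+o(1)$. Hence no mode is clipped before $t_1$, and the flow is the true flow (1). Leading modes have $\Theta_r=t_0+o(L^{-2.9})$ and remain active.

For a leading mode, let $\omega\in\mathcal K$ with $|\omega|=\sqrt3$ be nearest in direction to $\zeta_r(0)$. For $K\le K_0$, Grönwall gives $\zeta_r=M(\omega+o(1))$. Hence $\nabla\tau=-(\omega+o(1))/(3M^2)$.

Insert Lemma 8 into (11). By Lemma 8 and Proposition 7, the times with $K>K_0$ contribute $O_{\mathbb P}(K_0^{-0.99})$ to $S_r$. Letting $K_0\to\infty$ after $P$ gives

$$S_r(t_1)-X_r=\frac1{t_0^3}\int_0^{t_0}(t_0-t)^2\Big\langle\omega,\ F_r(0)+\log\frac{t_0}{t_0-t}\,\Gamma_r\omega+\frac t{t_0-t}\,\Gamma_r'\omega\Big\rangle dt+o_{\mathbb P}(1).$$

The first term integrates to $\langle\omega,F_r(0)\rangle/3=Y_r+o_{\mathbb P}(1)$. The other two give a bounded deterministic number $c_P$, common to all leading modes. Thus

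$$S_r(t_1)=X_r+Y_r+c_P+o_{\mathbb P}(1). \tag{12}$$

Let $k\to\infty$ after $P$. By (9), (10) and Lemma 9, the gap between the two largest values of $X_r+Y_r$ converges in law to a positive random variable. So, with probability $1-o(1)$, the mode $R$ is active at $t_1$, and every other active mode has

$$\Theta_r(t_1)\ge\Theta_R(t_1)+L^{-3.01}.$$

**Step 3: the winner separates.** Switch to the clock $T$ nearest to $\Theta_R(t_1)$. On $[0,t_1]$ this changes $M$ by a factor $1+o(1)$, so the true flow is also the clipped flow for this clock. Put $t_2=T-1/M_1$.

On $[t_1,t_2]$, (11) shows that each active $\Theta_r$ changes by $O(\varepsilon L^{-2.9})=o(1/M_1)$. Hence no mode is clipped, and $f_R=1+o(1)$. Every other active mode falls to $f_r=1/2$ while $M\lesssim L^{3.01}$, and then decays. With $\eta=L^{-0.04}$, at time $t_2$ we have

$$s_R=(1+o(1))M_1,\qquad d_R\lesssim\eta M_1,\qquad|\zeta_j|\lesssim\eta M_1\quad(j\ne R).$$

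**Step 4: blow-up.** Let $\tilde\theta$ be the clipped flow on $[t_2,t_2+2/M_1]$. Its modes other than $R$ stay $O(\eta M_1)$. From now on, $F_j$ denotes the unclipped force, which is a quadratic map of norm $O(\mu)$ by Lemma 4. Lemma 6 and Proposition 7 give $|F_j(\tilde\theta)|\lesssim\varepsilon M_1^2$ and $\|\partial F_j(\tilde\theta)\|\lesssim L^{1/2}$.

For the true flow, write $s=s_R$ and consider the maximal subinterval on which all $|F_j|\le\eta s^2$. On it, Lemma 5 and integration with respect to $s$ give

$$d_R\lesssim\eta s,\qquad\dot s=(1+o(1))s^2,\qquad|\zeta_j|\lesssim\eta s\quad(j\ne R).$$

In particular, $\|\theta\|_\infty\lesssim\eta s$. By Lemma 4(b,d), the distance $\delta=\|\theta-\tilde\theta\|$ satisfies $\dot\delta\lesssim s^2+\eta s\delta$. Hence $\delta\lesssim s$, and

$$|F_j|\lesssim\varepsilon M_1^2+L^{1/2}s+\mu s^2=o(\eta s^2).$$

The assumed bound therefore persists until blow-up, which occurs at

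$$t_*=t_2+(1+o(1))/M_1=\Theta_R(t_1)+o(L^{-3}).$$

Together with (12), this proves the formula for $t_*$.

As $t\uparrow t_*$ we have $\|\theta\|\lesssim s$, so $|F_j|\lesssim\mu s^2$. Repeating the integrations gives $d_R\lesssim\mu s$ and $|\zeta_j|\lesssim\mu s$ for $j\ne R$, once $s$ is large. Then $\|(I-\Pi_R)\dot\theta\|\lesssim\mu s^2$ by Lemma 4(b,d). So eventually $\|(I-\Pi_R)\theta\|\lesssim\mu s$. The unit vectors in $A_R^*\mathcal K$ are exactly $\mathcal M_R$, which proves Theorem 1. ∎

### A.7 Proof of the prediction limits

**Theorem 2.** By (10), $R$ is among the $k$ largest $X_r$ with probability tending to one as $P\to\infty$ and then $k\to\infty$. By Lemma 9, we may therefore compute with a Poisson process of points $x$, of intensity $e^{-x}dx$, carrying independent standard normal marks $g$.

A point $(x,g)$ maximizes both $x$ and $x+\nu g$ exactly when no other point $(x',g')$ has $x'>x-\nu(g'-g)_+$. That region has mass $e^{-x}\,\mathbb E_{g'}e^{\nu(g'-g)_+}$. Mecke's formula gives the agreement probability

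$$\mathbb E_g\int_{\mathbb R}e^{-x}\exp\big(-e^{-x}\,\mathbb E_{g'}e^{\nu(g'-g)_+}\big)\,dx=p(\nu).$$

This proves part 1.

For part 2, the case $q=1$ is immediate. Otherwise write $Y_r=Y_r^{\rm seen}+Y_r^{\rm hid}$, splitting the sum between revealed and hidden cells. Each cell contributes $O(L^4/P^2)$ to the covariances in Lemma 9. By Chebyshev's inequality, the two parts therefore have limiting covariances $q\nu^2I$ and $(1-q)\nu^2I$. They are independent given $\theta_0$ and the revealed set, and each is asymptotically normal.

Condition on everything the predictor sees. Weak convergence to a nondegenerate Gaussian is uniform over convex sets. So the winning probabilities of the top $k$ frequencies are, up to $o(1)$, those obtained by adding independent $N(0,(1-q)\nu^2)$ variables to the known numbers $X_r+Y_r^{\rm seen}$. By symmetry and monotonicity, the largest known number is the most likely to win. No predictor can asymptotically beat the rule that chooses it.

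In the limit, the known numbers form a Poisson process of intensity $e^{q\nu^2/2-x}dx$, which is a translate of the original process. Letting $k\to\infty$, part 1 gives the optimum $p(\nu\sqrt{1-q})$.

For part 3, the two limiting scores are $x+\nu g$ and $x+\nu g'$. Take the first as the position of the point. The positions again form a translated Poisson process, and the differences $\nu(g'-g)$ become independent $N(-\nu^2,2\nu^2)$ marks. Their common mean does not affect the maximizer, so the agreement probability is $p(\sqrt2\,\nu)$. ∎

**Corollary 3.** Fix $P$, $D$ and a nonempty training set. For weights of size $O(\epsilon)$, the negative loss gradient of each neuron is $C\nabla H+O(\epsilon^5)$, with the same $C>0$ for all neurons. Divide the weights by $\epsilon$ and multiply time by $C\epsilon$. By continuous dependence, the neurons converge to copies of (1) on every compact interval before the first blow-up. On the full table they converge to the flow of $H^\circ$.

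For part 1, the constant $c_P$ in Theorem 1 is common to all neurons. So the first neuron and its frequency maximize $X+Y$ jointly, while on the full table they maximize $X$. With high probability, the leading modes of different neurons have different frequencies. The covariance calculation of Lemma 9, applied to mixed monomials in the independent initial weights, then makes their corrections asymptotically independent. The union of $D$ independent Poisson processes is a translate of one of them, so the agreement probability tends to $p(\nu)$.

For part 2, the projected flow converges on every finite rescaled time interval to the direction of (1), with time proportional to $\int\|\theta\|\,dt$. This integral diverges at $t_*$, since $\frac d{dt}\log\|\theta\|\le C_P\|\theta\|$. Apply Theorems 1 and 2 to each neuron and average. ∎
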